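# A Sharp Repulsion Threshold for Metropolis Sampling on the Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Ising estimator of Zhao, Ye and Huang for the stochastic block model (SBM) with edge probabilities $a\log n/n$ and $b\log n/n$ has a repulsion parameter $\gamma$. Its recovery threshold is the same for all $\gamma>b$. We ask for which $\gamma$ Metropolis sampling finds the communities from every initial state, and show that the answer changes sharply at $\gamma=(a+b)/2$, for any fixed number of communities. Below this value, which includes the maximum likelihood choice, the chain can be trapped, and we compute the exact exponent of the worst-case time. Above it, a two-stage annealing schedule achieves exact recovery from every initial state in $O(n^2)$ steps, down to the information-theoretic limit. Our hitting time bounds hold at all densities. For single-vertex moves, they cover the whole range of planted bisections left open by Jerrum and Sorkin.

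**Keywords:** stochastic block model; Ising model; Metropolis sampling; energy barrier; exact recovery

## 1. Introduction

One way to detect communities is to draw a labeling from a spin system on the observed graph. In the model of Zhao, Ye and Huang [1], adjacent vertices attract, and non-adjacent vertices repel with strength $\gamma\log n/n$. Consider the SBM with $k$ equal communities and $\sqrt a-\sqrt b>\sqrt k$, which is the region of exact recovery [2]. They proved that one sample recovers the communities when $\gamma>b$ and the inverse temperature $\beta$ exceeds the smaller root $\beta^*$ of

$$g(\beta)=1+\frac{be^{\beta}+ae^{-\beta}-a-b}{k}.$$

They generated samples with the Metropolis algorithm and left its running time open.

Since $\beta^*$ does not involve $\gamma$, this theory gives no reason to prefer one admissible repulsion to another. In this article we show that the dynamics does. There is a second transition at $\gamma=(a+b)/2$, which the recovery threshold does not detect. Below it, labelings that merge two communities are deep traps. Above it, the expected energy has no spurious local minimum, however large $\gamma$ and $k$ are.

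Turning this into a polynomial running time is the main difficulty. The expected energy still has saddle points. Near them, the randomness of the graph perturbs the drift by much more than the thermal fluctuations, so a comparison with a mean-field chain cannot rule out traps. We use instead a second-order inequality for the Dirichlet form, which needs only coarse information about the graph.

Section 2 discusses earlier work and Section 3 gives the definitions. Section 4 determines the energy barrier, Section 5 bounds the running time above the threshold, and Section 6 treats exact recovery. Section 7 concludes, and Section 8 contains the proofs.

Throughout, $k\ge2$ is fixed, and a label $\ell\in[k]$ is identified with the basis vector $e_\ell\in\mathbb R^k$. We write $\operatorname{dist}$ for Hamming distance and $S_k(X)$ for the labelings obtained from $X$ by permuting the labels. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. "With high probability" (w.h.p.) refers to the random graph as $n\to\infty$. The positive constants $c,C$ and those in $O(\cdot)$ depend only on parameters that are held fixed.

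## 2. Related Works

The two-community Ising model on the SBM is due to Ye [3], and [1] extends it to $k$ communities. The theorems in both papers concern exact samples.

Jerrum and Sorkin [4] proved that Metropolis finds a planted bisection from a random start when the two edge probabilities differ by $n^{-1/6+\delta}$. They asked about differences down to $n^{-1/2+\delta}$. Carson and Impagliazzo [5] reached roughly $n^{-1/4}$ with hill climbing. Fast convergence from a warm start was shown by Zhuo and Gao [6] for the SBM, and by Paliy and Sohn [7] for the spiked Wigner model. Liu et al. [8] obtained weak recovery of two communities without a warm start, using restricted Gaussian dynamics instead of single-site updates. Our upper bounds apply to the plain Metropolis chain, to every start, and to every $k$.

On the negative side, Bhamidi et al. [9] proved an overlap gap property for modularity on the SBM and deduced exponential hitting times. For two communities, uninformative optima of the mean-field likelihood were studied in [10]. We locate the repulsion at which such obstructions disappear from the Ising energy, and find their exact height below it.

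Our main inequality is a discrete analogue of the Witten Laplacian estimate at a saddle point, and we combine it with IMS localization. See [11,12] for the continuous theory. The use of the Dirichlet form to study a chain that does not mix is in the spirit of [8]. Our low-temperature lower bound follows Sellke's use of gapped states as bottlenecks [13], and takes their existence from [14].

## 3. Stochastic Block Model and Metropolis Chain

**Definition 1 (SSBM).** Let $0\le q<p\le1$, and let $X\in[k]^n$ have communities $V_i=\{v:X_v=i\}$ of size $n/k$. In the graph $G$, pairs are joined independently, with probability $p$ inside a community and $q$ otherwise. Its adjacency matrix is $A$.

**Definition 2 (Ising model and Metropolis chain).** Fix $\lambda>0$ and put $\tau=q+\lambda(p-q)$. Let $J_{uv}=A_{uv}-\tau$ for $u\ne v$, and $J_{vv}=0$. Define

$$H(\sigma)=-\sum_{u<v}J_{uv}\langle\sigma_u,\sigma_v\rangle,\qquad \pi(\sigma)\propto e^{-\beta H(\sigma)}.$$

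A Metropolis step picks a uniform vertex and a uniform new label for it. The resulting state $\sigma'$ is accepted with probability $\min\{1,\pi(\sigma')/\pi(\sigma)\}$.

We measure the signal, the inverse temperature and the signal-to-noise ratio by

$$\mu=\frac{n(p-q)}k,\qquad K=\beta\mu,\qquad \rho=\frac{n(p-q)}{\sqrt{np}}.$$

The *logarithmic regime* is $(p,q,\tau)=(a,b,\gamma)\log n/n$, with constants $a>b>0$ and $\gamma>b$. There

$$\lambda=\frac{\gamma-b}{a-b},\qquad K=\frac{\beta(a-b)\log n}{k},\qquad \rho\asymp\sqrt{\log n},$$

so $\lambda=1/2$ means $\gamma=(a+b)/2$. The energy in [1] has $J+\tau A$ in place of $J$. In this regime the extra term has row sums $O(\log^2n/n)$ w.h.p. It can be absorbed into the remainder of Lemma 2, so our results hold for that energy too.

**Definition 3 (Hitting time and barrier).** Fix $0<\epsilon<1/(2k)$ and let
$$\mathcal N=\{\sigma:\operatorname{dist}(\sigma,S_k(X))\le\epsilon n\}.$$
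Let $T$ be the first time the chain is in $\mathcal N$. The barrier $\Delta(G)$ is the least number such that every $\sigma$ is joined to $\mathcal N$ by a path of single-vertex changes on which $H\le H(\sigma)+\Delta(G)$.

## 4. Energy Barrier of the Ising Model

**Theorem 1.** *Define*

$$\kappa=\begin{cases}\dfrac{(1-2\lambda)^2}{4k(1-\lambda)},&0<\lambda<1/2,\\[2mm] 0,&\lambda\ge1/2.\end{cases}$$

*If $\rho\ge1$, then w.h.p. $\Delta(G)=(\kappa+O(1/\rho))\mu n$ and, for every $\beta>0$,*

$$\log\max_\sigma\mathbb E_\sigma T=\kappa Kn+O(n+Kn/\rho).$$

The maximum likelihood value of the repulsion is $\gamma_{ML}=(a-b)/\log(a/b)$ [1]. A logarithmic mean is smaller than the arithmetic mean, so this value always has $\kappa>0$. Modularity, with degrees replaced by their mean, corresponds to $\lambda=1/k$. It is critical for $k=2$ and has $\kappa>0$ for $k\ge3$.

To explain the threshold, let $P_{i\ell}=P_{i\ell}(\sigma)$ be the fraction of $V_i$ with label $\ell$. Then $P$ is row-stochastic, with column sums $s_\ell=\sum_iP_{i\ell}$. For any $k\times k$ matrix $D$ with rows $D_i$, set

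$$F(D)=\lambda\Big\|\sum_iD_i\Big\|^2-\|D\|_F^2 .$$

To leading order, the expected energy is proportional to $F(P)$. The gradient of $F$ at $P$ is $-2U$, where

$$U_{i\ell}=P_{i\ell}-\lambda s_\ell$$

is the *score* of label $\ell$ for community $i$. If two communities share a label, their score for it is $1-2\lambda$, while an unused label has score $0$. This accounts for the value $1/2$. The next lemma shows that no other trap appears for larger $\lambda$.

**Lemma 1.** *Let $\lambda>1/2$, and let $\mathcal P$ be a compact set of row-stochastic $k\times k$ matrices containing no permutation matrix. There is $\alpha\in(0,1)$ such that every $P\in\mathcal P$ has at least one of the following properties.*

*(a) For some $i,\ell,\ell'$, we have $P_{i\ell}\ge\alpha$ and $U_{i\ell'}\ge U_{i\ell}+\alpha$.*

*(b) Some $D$ with zero row sums and $\|D\|_F=1$ has $F(D)\le-\alpha$, and $P_{i\ell}\ge\alpha$ whenever $D_{i\ell}\ne0$.*

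## 5. Running Time above the Threshold

When $\kappa=0$, Theorem 1 still allows an exponential running time. Our main result excludes this over a wide range of temperatures.

**Theorem 2.** *Let $\lambda>1/2$. There are constants $c,C$ such that, if*

$$\rho\ge C\qquad\text{and}\qquad C\le K\le\min\{c\rho\log\rho,\ n^{1/10}\},$$

*then w.h.p.*

$$\max_\sigma\mathbb P_\sigma\big(T>Cn^2e^{CK/\rho}\big)\le e^{-n}.$$

The theorem includes graphs of bounded average degree. Its restriction $K\le c\rho\log\rho$ cannot be improved in general, apart from the constant.

**Theorem 3.** *Let $k=2$, $q=1/2$ and $\lambda>0$. There are constants $c,C$ such that, if $C\le\rho\le n^{1/4}$ and $K\ge C\rho\log\rho$, then w.h.p. some state $\sigma$ satisfies*

$$\mathbb P_\sigma\big(T\le e^{cKn/\rho^2}\big)\le e^{-cKn/\rho^2}.$$

Substituting the parameters of [1] into Theorems 1 and 2 gives the transition in $\gamma$.

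**Corollary 1.** *In the logarithmic regime, suppose $\beta\log n\to\infty$. The following hold w.h.p.*

1. *If $b<\gamma<(a+b)/2$, then*
$$\log\max_\sigma\mathbb E_\sigma T=\Big(\frac{(a+b-2\gamma)^2}{4k^2(a-\gamma)}+o(1)\Big)\beta n\log n.$$
2. *If $\gamma>(a+b)/2$ and $\beta\le c\log\log n/\sqrt{\log n}$, then from every start $T=O(n^2\log n)$ with probability at least $1-e^{-n}$. The bound is $O(n^2)$ when $\beta=O(1/\sqrt{\log n})$.*

The idea behind Theorem 2 is as follows. Let $-Y$ be the drift of a linear statistic of $P$. If the chain stayed in some region for a long time, it would be close to equilibrium there. Integration by parts would then identify the average of $Y^2$ with the average of a curvature term. In case (a) of Lemma 1, $Y^2$ is too large for this identity. In case (b), the statistic can be chosen so that the curvature term is negative.

## 6. Exact Recovery by Simulated Annealing

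In the logarithmic regime, exact recovery by a sample needs a constant $\beta$, which is colder than Theorem 2 allows. Two temperatures are enough.

**Algorithm 1** Two-stage annealing.

Inputs: the graph $G$, parameters $\gamma,\beta$, and an arbitrary initial state.

1. Run $\lceil Cn^2\rceil$ Metropolis steps at inverse temperature $1/\sqrt{\log n}$.
2. Run $\lceil4kn\log n\rceil$ Metropolis steps at inverse temperature $\beta$.
3. Output the last state $\hat X$.

**Theorem 4.** *For suitable constants $c,C$, the following hold w.h.p.*

1. *In the logarithmic regime, let $\sqrt a-\sqrt b>\sqrt k$ and $\gamma>(a+b)/2$, and fix $\beta>\beta^*$. From every initial state, Algorithm 1 gives $\hat X\in S_k(X)$ with probability $1-O(n^{-c})$.*
2. *In the logarithmic regime, let $b<\gamma<(a+b)/2$. There is an initial state from which the chain avoids $S_k(X)$ for $e^{cn}$ steps with probability $1-o(1)$, under any schedule of inverse temperatures that are all at least $C/\log n$.*
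3. *At any density, let $\lambda>1/2$, $\rho\ge\log n$ and $K=4\log n$. From every initial state, the state after $\lceil Cn^2\rceil$ steps at this single temperature lies in $S_k(X)$ with probability $1-O(n^{-c})$.*

Part 3 applies whenever $p-q\ge\log n/\sqrt n$, which contains the range left open in [4]. The main chain in [4] exchanges pairs of vertices, whereas ours moves one vertex and maintains balance through the repulsion.

## 7. Conclusions

All repulsions $\gamma>b$ give the same recovery threshold for an exact sample. For Metropolis sampling from a worst-case start, the dividing value is $(a+b)/2$, and one should use more repulsion than the likelihood prescribes.

Three questions are not settled here. We do not determine whether the running time is polynomial at $\lambda=1/2$. Theorem 3 is proved only for dense graphs, so we do not show that the first stage of Algorithm 1 is necessary. Finally, we do not know whether $O(n^2)$ can be reduced to $O(n\log n)$.

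## 8. Proof of Main Theorems

### 8.1. Proof of Theorem 1

Let $B_{uv}=\langle X_u,X_v\rangle$, and define the remainder $R$ by

$$J=\mu\Big(\frac kn\big(B-\lambda\mathbf 1\mathbf 1^{\top}\big)+R\Big).\tag{1}$$

**Lemma 2.** *Let $\rho\ge1$. For a constant $C_0$ and $\eta=C_0/\rho$, w.h.p.*

$$\max_{x,y\in[-1,1]^n}|x^{\top}Ry|\le\eta n,\qquad \|R\|_F^2\le\eta^2n,\qquad \|R\|\le\eta\sqrt{1+\frac{\log n}{np}}.$$

**Proof.** We have $R=(A-\mathbb EA)/\mu-\frac kn(1-\lambda)I$, with $\mu=\rho\sqrt{np}/k$ and $1\le\rho^2\le np$. The diagonal term satisfies all three bounds.

Bernstein's inequality and a union bound over the $4^n$ pairs of sign vectors give $|x^\top(A-\mathbb EA)y|\le Cn\sqrt{np}$. Concentration of the number of edges gives $\|A-\mathbb EA\|_F^2\le Cn^2p$. Finally, [15, Theorem 5.2] states that $\|A-\mathbb EA\|\le C\sqrt d$ w.h.p. whenever $d\ge\max\{np,\log n\}$. □

We work on this event from now on. It implies

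$$H(\sigma)=\mu n\Big(\frac{F(P(\sigma))}{2k}+O(\eta)\Big)\tag{2}$$

uniformly in $\sigma$, and hence $\min_\sigma\pi(\sigma)\ge e^{-C(1+K)n}$.

Write $\sigma\sim\sigma'$ when two states differ at one vertex. The Dirichlet form of the Metropolis chain is the following sum over unordered pairs:

$$\mathcal E_M(f)=\sum_{\sigma\sim\sigma'}\frac{\min\{\pi(\sigma),\pi(\sigma')\}}{(k-1)n}\,(f(\sigma)-f(\sigma'))^2 .$$

We need two standard facts.

**Lemma 3.** *(i) If $\mathcal E_M(f)\ge\nu\,\pi(f^2)$ for all $f$ vanishing on $\mathcal N$, then $\mathbb P_\sigma(T>N)\le\pi(\sigma)^{-1/2}e^{-\nu N}$.*

*(ii) If every path from $\sigma$ to $\mathcal N$ meets a set $\mathcal S\not\ni\sigma$, then $\mathbb P_\sigma(T\le N)\le N\pi(\mathcal S)/\pi(\sigma)$.*

**Proof.** The transition matrix restricted to $\mathcal N^c$ is self-adjoint in $L^2(\pi)$ and has nonnegative entries. Its norm is therefore its largest eigenvalue, which is at most $1-\nu$. Applying its $N$th power to the constant function gives (i).

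By stationarity, the chain started at $\sigma$ lies in $\mathcal S$ at any given time with probability at most $\pi(\mathcal S)/\pi(\sigma)$. This gives (ii). □

**Proof of Lemma 1.** If (a) or (b) holds at $P$ for some $\alpha$, it holds near $P$ for $\alpha/2$. By compactness, it suffices to treat one non-permutation matrix $P$, with $\alpha$ depending on $P$.

Suppose (a) fails for every $\alpha>0$. Comparing with a column of smallest sum $s_{\min}$ gives

$$P_{i\ell}\ge\lambda(s_\ell-s_{\min})\qquad\text{whenever }P_{i\ell}>0.\tag{3}$$

We look for $D$ with zero row sums, supported on the support of $P$, such that $F(D)<0$.

First let $\lambda<1$. If $P$ were a zero-one matrix, we would have $s_{\min}=0$ and $s_\ell\ge2$ for some $\ell$. Then (3) would give $1\ge2\lambda$, which is false. So some row has two positive entries. Placing $+1$ and $-1$ there gives $F(D)=2\lambda-2<0$.

Now let $\lambda\ge1$. An entry equal to $1$ is the only positive entry of its column. Indeed, if $P_{i\ell}=1$ and $P_{j\ell}>0$ with $j\neq i$, then $s_\ell>1>s_{\min}$, and (3) gives the contradiction $P_{j\ell}>s_\ell-1\ge P_{j\ell}$.

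Delete the rows and columns of all entries equal to $1$. What remains is an $m\times m$ matrix, with $m\geq1$, in which every row has at least two positive entries. Its bipartite support graph has $2m$ vertices and at least $2m$ edges, so it contains a cycle. Alternating signs along this cycle gives a matrix $D$ with zero row and column sums. Thus $F(D)=-\|D\|_F^2<0$. □

**Proof of Theorem 1.** We use the identity

$$F(P)=2\lambda\sum_{i<j}\langle P_i,P_j\rangle-(1-\lambda)\sum_i\|P_i\|^2.\tag{4}$$

For $\lambda\le1/2$, let $\varphi(z)=2(1-2\lambda)z-2(1-\lambda)z^2$. Its maximum is $2k\kappa$, attained at $z^*=\frac{1-2\lambda}{2(1-\lambda)}<\frac12$.

*Upper bounds.* We join any $P$ to the vicinity of a permutation matrix by a polygonal path on which $F\le F(P)+2k\kappa$.

Let $\lambda\le1/2$. By (4), $F$ is concave in each row. If a row has two positive entries, we can therefore transfer mass between them, in a suitable direction, until one vanishes and without increasing $F$. Repeating this leads to a zero-one matrix.

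If this matrix is not a permutation, some column holds $j\ge2$ rows and another is empty. Moving a fraction $z$ of one of these rows to the empty column changes $F$ by
$$-2\lambda(j-1)z+2(1-\lambda)z(1-z)\le\varphi(z).$$
This is negative at $z=1$. Fewer than $k$ such moves reach a permutation.

Let $\lambda>1/2$. Apply Lemma 1 to the matrices whose misclassified fraction is at least $\epsilon/2$ under every permutation. In case (a), moving mass $z\le\alpha/(2\lambda)$ from $\ell$ to $\ell'$ in row $i$ changes $F$ by at most $-2\alpha z+2\lambda z^2\le-\alpha z$. In case (b), choose the sign of $D$ so that the linear term is nonpositive. Then $F(P+zD)\le F(P)-\alpha z^2$ for $0\le z\le\alpha$. Each full segment lowers $F$ by a fixed amount, so finitely many segments leave the set.

In both cases, single-vertex changes can follow the path to within $O(1/n)$. By (2), $\Delta(G)\le(\kappa+O(\eta))\mu n$.

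Let $f$ vanish on $\mathcal N$. Cauchy–Schwarz along a self-avoiding path from Definition 3 gives
$$\pi(\sigma)f(\sigma)^2\le k^n\cdot kn\,e^{\beta\Delta(G)}\mathcal E_M(f).$$
Summing over $\sigma$ and applying Lemma 3(i) gives the upper bound on $\mathbb E_\sigma T$.

*Lower bounds.* Only $\lambda<1/2$ needs an argument. Let $\sigma^{\rm m}$ be obtained from $X$ by giving label $1$ to all of $V_2$. Let $z_i$ be the fraction of $V_i$ on which $\sigma$ differs from $\sigma^{\rm m}$. Then $\langle P_1,P_2\rangle\ge1-z_1-z_2$ and $\|P_i\|^2\le1-2z_i(1-z_i)$. By (4),

$$F(P(\sigma))-F(P(\sigma^{\rm m}))\ge\sum_i\varphi(z_i).$$

While all $z_i\le z^*$, more than half of both $V_1$ and $V_2$ has label $1$, so $\sigma\notin\mathcal N$. Every path from $\sigma^{\rm m}$ to $\mathcal N$ therefore meets
$$\mathcal S=\{\sigma: z^*-k/n<\max_iz_i\le z^*\}.$$
On $\mathcal S$, all terms $\varphi(z_i)$ are nonnegative and one is $2k\kappa-O(1/n)$. By (2), $H-H(\sigma^{\rm m})\ge(\kappa-O(\eta))\mu n$ there. This bounds $\Delta(G)$ from below. Lemma 3(ii), with $|\mathcal S|\le k^n$, bounds the hitting time. □

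### 8.2. Proof of Theorem 2

Assume $\rho\ge1$ and $1\le K\le n^{1/10}$. The local field at $v\in V_i$ is

$$h_v=\beta\sum_uJ_{uv}\sigma_u=K(U_i+\xi_v),\qquad \xi_v=\sum_uR_{uv}\sigma_u.\tag{5}$$

Lemma 2 gives $\sum_v\|\xi_v\|_\infty\le k\eta n$. Hence, for every state and every $z>0$,

$$\text{the fraction of } v\in V_i\text{ with }\|\xi_v\|_\infty>z\text{ is at most }k^2\eta/z.\tag{6}$$

Under $\pi$, the conditional law of $\sigma_v$ given the other labels is $m_v(\ell)\propto e^{h_v(\ell)}$. Its covariance matrix
$$\Sigma_v=\operatorname{diag}(m_v)-m_vm_v^\top$$
is also the Jacobian of $h_v\mapsto m_v$. Let $\bar m_i$ and $\bar\Sigma_i$ be the averages of $m_v$ and $\Sigma_v$ over $V_i$.

We write $\mathbb E_v$, $\operatorname{Var}_v$ and $\operatorname{Cov}_v$ for moments under this conditional law, and set

$$\mathcal E(f)=\sum_v\pi(\operatorname{Var}_vf)=\sum_{\sigma\sim\sigma'}w(\sigma,\sigma')(f(\sigma)-f(\sigma'))^2 .$$

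If the two states differ at $v$, then $w(\sigma,\sigma')=\pi(\sigma)m_v(\sigma'_v)\le\min\{\pi(\sigma),\pi(\sigma')\}$. Thus

$$\mathcal E(f)\le kn\,\mathcal E_M(f).\tag{7}$$

For a function $\Phi$ of the state, let $\operatorname{osc}_v\Phi$ be its maximum minus its minimum as $\sigma_v$ varies. Put $|\nabla\Phi|^2=\sum_v(\operatorname{osc}_v\Phi)^2$.

**Lemma 4.** *If $\Phi=\sum_u\phi_u(h_u)$, where the $\phi_u$ have first and second derivatives of size $O(1)$, then $|\nabla\Phi|^2=O(n^{3/2})$.*

**Proof.** By Lemma 2, $L:=\beta\|J\|=O(K\sqrt{\log n})$. Changing $\sigma_v$ to $\sigma_v'$ changes $\Phi$ by

$$\Big\langle\beta\sum_uJ_{uv}\nabla\phi_u(h_u),\ \sigma_v'-\sigma_v\Big\rangle+O\Big(\beta^2\sum_uJ_{uv}^2\Big).$$

The squares of the first terms sum over $v$ to $O(nL^2)$, and each second term is $O(L^2)$. So $|\nabla\Phi|^2=O(n(L^2+L^4))=O(n^{3/2})$. □

The next lemma is the key estimate.

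**Lemma 5.** *Fix $x_1,\dots,x_k\in[0,1]^k$. Define*
$$Y=\frac nk\sum_i\langle x_i,P_i-\bar m_i\rangle,$$
*and let $D^x=D^x(\sigma)$ be the matrix with rows $\bar\Sigma_ix_i$. For every $f$,*

$$9\,\mathcal E(f)\ge\pi\Big(f^2\Big[\frac{Y^2}{2n}-\frac KkF(D^x)-C(1+K\eta)^2\Big]\Big).\tag{8}$$

**Proof.** For a vertex $v\in V_i$, write $x^v=x_i$ and $y_v=\langle x^v,\sigma_v-m_v\rangle$. Then $Y=\sum_vy_v$, $|y_v|\le1$ and $\mathbb E_vy_v=0$. With $\Gamma=\sum_v\mathbb E_v[y_vY]$, we have

$$\pi(f^2Y^2)=\pi(f^2\Gamma)+\sum_v\pi\big(\operatorname{Cov}_v(y_vY,f^2)\big).\tag{9}$$

Let $M_v=\max_{\sigma_v}|Y|$, which does not depend on $\sigma_v$. Write $Z=y_vY$, and let primes denote a conditionally independent copy. Then

$$\begin{aligned}|\operatorname{Cov}_v(Z,f^2)|&=\tfrac12\big|\mathbb E_v[(Z-Z')(f-f')(f+f')]\big|\\&\le3M_v\sqrt{\operatorname{Var}_vf\cdot\mathbb E_vf^2}\\&\le9n\operatorname{Var}_vf+\frac{M_v^2\,\mathbb E_vf^2}{4n}.\end{aligned}$$

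We have $\pi(M_v^2\mathbb E_vf^2)=\pi(M_v^2f^2)$ and $M_v^2\le2Y^2+2(\operatorname{osc}_vY)^2$. So (9) gives

$$9n\,\mathcal E(f)\ge\pi\Big(f^2\Big[\frac{Y^2}2-\Gamma-\frac{|\nabla Y|^2}{2n}\Big]\Big).\tag{10}$$

By Lemma 4, the last term in the bracket is $O(\sqrt n)$.

It remains to compute $\Gamma$. Replacing $\sigma_v$ by $e_\ell$ changes $Y$ by

$$\Big\langle x^v-\beta\sum_uJ_{uv}\Sigma_ux^u,\ e_\ell-\sigma_v\Big\rangle+O\Big(\beta^2\sum_uJ_{uv}^2\Big),$$

where every $\Sigma_u$ is evaluated at the current state. Multiply by $m_v(\ell)\langle x^v,e_\ell-m_v\rangle$ and sum over $\ell$ and $v$. This yields

$$\Gamma=\sum_v\langle x^v,\Sigma_vx^v\rangle-\beta\sum_{u,v}J_{uv}\langle\Sigma_ux^u,\Sigma_vx^v\rangle+O(\beta^2\|J\|_F^2).$$

The first sum is $O(n)$. By (1) and Lemma 2, the second term, including its sign, is $\frac{nK}kF(D^x)+O(K\eta n)$. The last term is $O(K^2+K^2\eta^2n)$. Hence
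$$\Gamma=\frac{nK}kF(D^x)+O\big(n(1+K\eta)^2\big).$$
Substituting into (10) proves (8). □

The vectors $x_i$ must be chosen differently in different parts of the state space. Let $\Theta(\sigma)$ list the entries of all $P_i$, $\bar m_i$ and $\bar\Sigma_i$. Its dimension depends only on $k$.

**Lemma 6.** *Assume the hypotheses of Theorem 2, with $c$ small and $C$ large. Let $f$ vanish on $\mathcal N$, and suppose each coordinate of $\Theta$ varies by at most $2/K$ on the support of $f$. Then*

$$\mathcal E(f)\ge c_1Ke^{-C_1K/\rho}\,\pi(f^2),$$

*where $c_1,C_1>0$ depend only on $k,\lambda,\epsilon$.*

**Proof.** Take $\alpha$ from Lemma 1 for the matrices with misclassified fraction at least $\epsilon$. Fix a state $\sigma^*$ in the support of $f$.

*Case 1: at $\sigma^*$, $|P_{i\ell}-\bar m_i(\ell)|\ge\alpha/2$ for some $i,\ell$.* Take $x_i=e_\ell$ and $x_j=0$ for $j\ne i$. For large $K$, we have $|Y|\ge\alpha n/(4k)$ on the support of $f$. The bracket in (8) is then at least $\alpha^2n/(32k^2)-O(K^2)$, which exceeds $K$ for large $n$.

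*Case 2: at $\sigma^*$, all these differences are smaller than $\alpha/2$.* Alternative (a) of Lemma 1 cannot hold at $\sigma^*$. If it did, (5) and (6) with $z=\alpha/4$ would give
$$\bar m_i(\ell)\le e^{-K\alpha/2}+4k^2\eta/\alpha<\alpha/2,$$
although $P_{i\ell}\ge\alpha$. So (b) holds with some $D$. Let $I_i$ be the support of the row $D_i$. Then $\bar m_i(\ell)\ge\alpha/2$ for $\ell\in I_i$.

We now construct $x$ with $D^x(\sigma^*)$ proportional to $D$. All quantities in the construction are evaluated at $\sigma^*$.

Call $v$ *typical* if $\|\xi_v\|_\infty\le z:=4k^2\eta/\alpha$. By (6), at most a fraction $\alpha/4$ of $V_i$ is not typical. For each $\ell\in I_i$, some typical $v\in V_i$ therefore has $m_v(\ell)\ge\alpha/4$. The fields of two typical vertices of $V_i$ differ by at most $2Kz$ in each coordinate. It follows that every typical $v\in V_i$ satisfies
$$m_v(\ell)\ge\frac\alpha4e^{-4Kz}\qquad\text{for all }\ell\in I_i.$$

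The matrix $\bar\Sigma_i$ is the Laplacian of the complete graph on $[k]$ with the positive weights $\frac kn\sum_{v\in V_i}m_v(\ell)m_v(\ell')$. Within $I_i$, these weights are at least

$$\theta=\frac{\alpha^2}{32}e^{-8Kz}.$$

Since $D_i$ has sum zero, the equation $\bar\Sigma_i\psi_i=D_i$ has a solution. We take $\psi_i=0$ if $D_i=0$. Otherwise $\psi_i$ is harmonic outside $I_i$, so it attains its maximum and minimum on $I_i$. If $\omega$ is their difference, then

$$\theta\omega^2\le\langle\psi_i,\bar\Sigma_i\psi_i\rangle=\langle\psi_i,D_i\rangle\le k\omega .$$

Thus $\omega\le k/\theta$. After adding a constant vector, $x_i=(\theta/k)\psi_i$ lies in $[0,1]^k$, and $D^x(\sigma^*)=(\theta/k)D$.

On the support of $f$, we have $D^x=(\theta/k)D+O(1/K)$. Hence $F(D^x)\le-\alpha\theta^2/k^2+O(1/K)$, and the bracket in (8) is at least

$$\frac{\alpha\theta^2K}{k^3}-O\big((1+K\eta)^2\big).\tag{11}$$

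Here $\theta^2$ is a constant multiple of $e^{-C_1K/\rho}$, with $C_1=64k^2C_0/\alpha$. The hypothesis $K\le c\rho\log\rho$ implies $K/\rho\le\max\{1,c\log K\}$. For $c\le1/(2C_1)$, we get

$$Ke^{-C_1K/\rho}\ge e^{-C_1}\sqrt K.\tag{12}$$

The error in (11) is $O(\log^2K)$, so it is at most half of the main term once $K$ is large. □

**Proof of Theorem 2.** Choose a smooth function $\chi$ of the coordinates of $\Theta$, supported in the cube with sides $[-1,1]$, such that $\sum_j\chi(y-j)^2=1$. The sum is over integer vectors $j$. Put $\chi_j(\sigma)=\chi(K\Theta(\sigma)-j)$.

For neighboring states, with primes denoting values at $\sigma'$,

$$\sum_j(\chi_jf-\chi_j'f')^2=(f-f')^2+ff'\sum_j(\chi_j-\chi_j')^2 .$$

The last sum is $O(K^2\|\Theta-\Theta'\|^2)$. Each coordinate of $\Theta$ has $|\nabla\cdot|^2=O(n^{-1/2})$. This is immediate for $P$ and follows from Lemma 4 for the others. Using $|ff'|\le(f^2+f'^2)/2$, we obtain

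$$\sum_j\mathcal E(\chi_jf)\le\mathcal E(f)+O(K^2n^{-1/2})\,\pi(f^2).$$

If $f$ vanishes on $\mathcal N$, Lemma 6 applies to every $\chi_jf$. Moreover, $\sum_j\pi(\chi_j^2f^2)=\pi(f^2)$ and $K^2n^{-1/2}=o(1)$. Together with (12), this gives

$$\mathcal E(f)\ge\tfrac12c_1Ke^{-C_1K/\rho}\,\pi(f^2).$$

By (7) and Lemma 3(i),

$$\mathbb P_\sigma(T>N)\le\exp\Big(O(Kn)-\frac{c_1Ke^{-C_1K/\rho}}{2kn}\,N\Big).$$

This is at most $e^{-n}$ when $N$ is a large enough multiple of $n^2e^{C_1K/\rho}$. □

### 8.3. Proof of Theorem 3

**Lemma 7** (Minzer, Sah and Sawhney [14])**.** *There is $c_0>0$ such that, for even $n$, w.h.p. the random graph $G(n,1/2)$ has a bisection in which every vertex has at least $c_0\sqrt n$ more neighbors on its own side than on the other.*

**Proof of Theorem 3.** By symmetry, we may take $X$ uniform among balanced labelings. Draw $G_0\sim G(n,1/2)$ independently of $X$. Form $G$ by adding each missing pair inside a community independently with probability $2(p-q)$. Our assumptions give $p-q\le n^{-1/4}$ and $\mu\asymp\rho\sqrt n$.

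Let $\sigma^\circ$ be a bisection of $G_0$ from Lemma 7, with signs $\zeta_v=\pm1$. Let $g_v^0\ge c_0\sqrt n$ be the surplus of neighbors of $v$ on its own side. Since $\sigma^\circ$ is independent of $X$, w.h.p. $\operatorname{dist}(\sigma^\circ,S_2(X))=n/2-o(n)$.

The sum of $\zeta_u\zeta_v$ over the non-neighbors $u\ne v$ of $v$ in $G_0$ is $-1-g_v^0$. By Hoeffding's inequality for sampling without replacement, the part of this sum in the community of $v$ is $-g_v^0/2+O(\sqrt{n\log n})$. By Bernstein's inequality, the added edges then change the surplus by $-(p-q)g_v^0+o(\sqrt n)$. These estimates hold w.h.p. for all $v$ simultaneously, so

$$g_v:=\sum_uJ_{uv}\zeta_u\zeta_v\ge\frac{c_0}{2}\sqrt n .$$

Flipping a set $S$ of $j$ vertices changes $H$ by
$$\sum_{v\in S}g_v-\sum_{u,v\in S}J_{uv}\zeta_u\zeta_v.$$
Take $j=\lfloor\delta n/\rho\rfloor$ for a small constant $\delta$. Hoeffding's inequality and a union bound over the at most $(2en/j)^j$ signed sets show that, w.h.p., the second sum is always

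$$O\Big(\mu j^2/n+j^{3/2}\sqrt{\log(en/j)}\Big).$$

For small $\delta$, this is at most $c_0j\sqrt n/4$. Since $\beta\sqrt n\asymp K/\rho$, the sphere $\mathcal S$ of radius $j$ around $\sigma^\circ$ satisfies

$$\frac{\pi(\mathcal S)}{\pi(\sigma^\circ)}\le\exp\Big(j\log\frac{en}j-\frac{c'jK}\rho\Big)\le e^{-2cKn/\rho^2}$$

when $K\ge C\rho\log\rho$. Every path from $\sigma^\circ$ to $\mathcal N$ meets $\mathcal S$, so Lemma 3(ii) completes the proof. □

### 8.4. Proof of Theorem 4

Let $\sigma^\circ$ be either an element of $S_k(X)$ or, when $\lambda<1/2$, the merged state $\sigma^{\rm m}$. At $\sigma^\circ$, the score of each community for its own label exceeds its other scores by at least a constant $\delta>0$. We may take $\delta=1$ in the first case and $\delta=1-2\lambda$ in the second. Define

$$d(\sigma)=\operatorname{dist}(\sigma,\sigma^\circ),\qquad r(\sigma)=\sum_v\sum_{\ell\ne\sigma^\circ_v}\min\big\{1,e^{h_v(\ell)-h_v(\sigma_v^\circ)}\big\}.$$

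A proposal that restores the label $\sigma_v^\circ$ is accepted with certainty unless $v$ contributes at least $1$ to $r$. Therefore, in one step,

$$\mathbb P(d\text{ increases})\le\frac r{(k-1)n},\qquad\mathbb P(d\text{ decreases})\ge\frac{d-r}{(k-1)n}.\tag{13}$$

**Lemma 8.** *For every sufficiently small $\epsilon$, there is $C$ with the following property. Suppose $\rho\ge C$ and $K\ge C$ at every step. Starting from $d\le\epsilon n$, the probability that $d$ exceeds $2\epsilon n$ within $N$ steps is at most $N3^{1-\epsilon n}$.*

**Proof.** When $d\le2\epsilon n$, the score gaps are at least $\delta/2$. By (5) and (6),
$$r=O\big(n(e^{-K\delta/4}+\eta)\big)\le\epsilon n/4.$$
By (13), $3^d$ is then a supermartingale while $\epsilon n<d\le2\epsilon n$. By optional stopping, each excursion above $\epsilon n$ exceeds $2\epsilon n$ with probability at most $3^{1-\epsilon n}$. There are at most $N$ excursions. □

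**Proof of Theorem 4.** Part 2 is Lemma 8 with $\sigma^\circ=\sigma^{\rm m}$, whose distance from $S_k(X)$ is at least $n/k$.

For parts 1 and 3, take $\sigma^\circ\in S_k(X)$. In both parts, the final temperature has $K=O(\log n)$, and $\|R\|=o(1)$ by Lemma 2. We claim that, at the final temperature, w.h.p.

$$r(\sigma^\circ)\le n^{-2c_2}\quad\text{for a constant }c_2>0.\tag{14}$$

Let $W_{v\ell}$ be the number of neighbors of $v$ in its own community minus the number in another community $V_\ell$. The corresponding field difference at $\sigma^\circ$ is $\beta(W_{v\ell}+\tau)\ge\beta W_{v\ell}$.

In part 1, choose $s\in(\beta^*,\beta]$ with $g(s)<0$. We have $\min\{1,e^{-\beta W}\}\le e^{-sW}$ for all real $W$. As in [1], the binomial moment generating function gives $\mathbb Ee^{-sW_{v\ell}}=O(n^{g(s)-1})$. Markov's inequality proves (14).

In part 3, Bernstein's inequality gives $W_{v\ell}\ge\mu/2$ for all $v,\ell$ w.h.p., because $\rho^2\ge\log^2n$. Hence $r(\sigma^\circ)\le kne^{-K/2}=k/n$.

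Now suppose $d(\sigma)\le2\epsilon n$. By (5),
$$h_v(\sigma)-h_v(\sigma^\circ)=K\big(O(\epsilon)+\xi_v(\sigma)-\xi_v(\sigma^\circ)\big),$$
and $\sum_v\|\xi_v(\sigma)-\xi_v(\sigma^\circ)\|^2\le2\|R\|^2d$. So all but $2\|R\|^2d/\epsilon^2=o(d)$ vertices have their field changed by $O(\epsilon K)$. For large $n$, it follows that

$$r(\sigma)\le e^{C_2\epsilon K}r(\sigma^\circ)+d/4,$$

where $C_2$ depends only on $k$ and $\lambda$. Fix $\epsilon$ small enough that Lemma 8 applies and the first term is at most $n^{-c_2}$. By (13), the expected change of $d$ in one step at the final temperature is at most

$$\frac{-d/2+2n^{-c_2}}{(k-1)n}.\tag{15}$$

Apply Theorem 2 with this $\epsilon$. In the first stage of Algorithm 1, and also in part 3, we have $K,\rho\to\infty$ and $K/\rho=O(1)$. The chain therefore comes within $\epsilon n$ of some $\sigma^\circ\in S_k(X)$ in $O(n^2)$ steps. By Lemma 8, it stays within $2\epsilon n$ of that state for the rest of the run. Both events fail with exponentially small probability.

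Finally, iterate (15) over the last $N=\lceil4kn\log n\rceil$ steps, killing the chain if it leaves this neighborhood. The expected final value of $d$ on survival is at most

$$ne^{-N/(2kn)}+4n^{-c_2}\le n^{-1}+4n^{-c_2}.$$

Markov's inequality completes the proof. □
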